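# Size Bounds for Piece-wise Affine Stochastic Barrier Functions from the Jordan Structure of a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a piece-wise affine stochastic barrier function is designed from data, the number of pieces drives the size of both the linear program and the sample. We bound this number for the system $\mathbf x(t+1)=A\mathbf x(t)+\sigma\xi(t)$, started at the origin inside a bounded safe set. The matrix $A$ has spectral radius one. The noise is centred, has finite variance, and has a density bounded below on some ball. Let $d$ be the largest size of a Jordan block on the unit circle, and $k$ the number of such blocks of size $d$. While $\sigma^2T^{2d-1}$ stays below a constant, certifying a fixed safety level over $T$ steps takes $\Omega((1+\sigma T^d)^k)$ pieces, provided that $d=1$ or that the pieces have a bounded number of facets. The barrier may be discontinuous and the noise law may be known. A construction attains this order when the eigenvalues on the unit circle are roots of unity. For the Gaussian random walk in a ball of $\mathbb R^n$ we also give bounds with absolute constants. Over a range of horizons, a partition built from permutohedra needs fewer pieces than any partition into boxes or simplices, by a factor of at least $(\kappa\sqrt n)^n$ for an absolute constant $\kappa>0$.

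## I. Introduction

A stochastic barrier function (SBF) bounds the probability that a system leaves a safe set within a given horizon. Mathiesen, Romao, Calvert, Abate and Laurenti [1] compute SBFs from noise samples. They replace the barrier program by a chance-constrained inner approximation and solve it as a linear program over piece-wise affine (PWA) functions. A template with $\ell$ pieces in $\mathbb R^n$ gives $(n+1)\ell+2$ primal variables, and their confidence bound is vacuous with fewer samples than that.

The template is justified in [1] by universal approximation, which leaves open how large $\ell$ must be. The issue arises already for their simplest benchmark, a random walk, where seven pieces certify safety $0.769$ and a quartic polynomial certifies $0.910$. We therefore ask: *if the inner approximation and the sampling lost nothing, how many pieces would still be needed?*

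We answer this for linear systems whose marginal modes are integrators or periodic, with a restriction on facets when there are non-trivial Jordan blocks on the unit circle. The answer differs from what uniform approximation suggests. The exponent counts only the longest Jordan blocks on the unit circle, and the pieces can be much wider than the noise. Under Assumption 1 below, and for horizons over which the variance of the state stays below a constant, our contributions are:

- A lower bound of order $(\sigma T^d)^k$ on the number of vertices of the partition, for every $A$ of spectral radius one. For $d=1$, the same bound holds for the number of pieces, however many facets they have.
- A construction of matching order when the eigenvalues on the unit circle are roots of unity.
- Bounds with absolute constants for the Gaussian random walk in a ball. They determine $\ell^{1/n}$ up to a constant for convex barriers and up to a factor $O(\sqrt n)$ in general. They also separate general partitions from boxes and simplices.

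Section II collects standard inequalities. Sections III and IV define the systems and the certificates. Section V states the results, Section VI applies them to examples, and Section VII concludes. The proofs are in Section VIII.

*Related works.* SBFs go back to [3], [4]. The method of [1] was extended to non-linear dynamics in [2], and further sample bounds were obtained in [5]. These works take the template as given. Piece-wise constant SBFs are shown in [6] to match continuous ones as the partition is refined, and [7] compares barriers with abstractions through dynamic programming. Lower bounds on size are known for Lyapunov functions of switched systems [8] and for abstractions of deterministic systems [9]. We know of no published lower bound on the size of a PWA SBF in terms of the noise level and the horizon.

Our proofs borrow several ideas. Touching a function from below with planes of all small slopes is the Alexandrov–Bakelman–Pucci method. Its discrete forms [10], [11], which control the set of slopes at each node of a mesh, are the closest precedent for our vertex bounds. Counting pieces instead of vertices requires a further covering lemma (Lemma 3), whose proof adapts the packing of Macbeath regions in [12]. Our high-dimensional construction uses the classical permutohedral lattice [13].

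### A. Notation

The Euclidean norm is $|\cdot|$ and the closed unit ball is $\mathbb B$. In each dimension, $\operatorname{vol}$ is Lebesgue measure $\operatorname{Leb}$ rescaled so that $\operatorname{vol}\mathbb B=1$. Integrals are with respect to $\operatorname{Leb}$ unless stated otherwise. The polar of a set $K$ is $K^\circ$, and $s_+=\max(s,0)$.

## II. Preliminaries

### A. Convex geometry

The following facts can be found in [14]. First, $\operatorname{Leb}(\mathbb B)\le(2\pi e/n)^{n/2}$ in $\mathbb R^n$. For a convex body $K\subset\mathbb R^k$, the Brunn–Minkowski and Blaschke–Santaló inequalities give

$$\operatorname{vol}K\cdot\operatorname{vol}\big((K-K)^\circ\big)\le2^{-k}.\tag{1}$$

For an origin-symmetric convex body $M$, the function $x\mapsto\operatorname{vol}(M\cap(x+\mathbb B))$ is even, log-concave and supported on $M+\mathbb B$. It is therefore largest at $0$, and integrating it gives

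$$\operatorname{vol}M\le\operatorname{vol}(M+\mathbb B)\,\operatorname{vol}(M\cap\mathbb B).\tag{2}$$

For a compact convex $K\subset\mathbb R^n$ and a standard Gaussian vector $\xi$, Urysohn's inequality and $\mathbb E|\xi|\ge\sqrt{n/2}$ give

$$\mathbb E\max_{p\in K}p\cdot\xi\ \ge\ \sqrt{n/2}\,(\operatorname{vol}K)^{1/n}.\tag{3}$$

### B. Probability

We use $(s-a)_+\le s^2/(4a)$ for $a>0$, and three standard inequalities [15], [16].

- *Symmetrisation.* For independent bounded continuous processes $Y_i$ and independent random signs $\epsilon_i$, we have $\mathbb E\sup_\tau\sum_i(\mathbb EY_i(\tau)-Y_i(\tau))\le2\,\mathbb E\sup_\tau\sum_i\epsilon_iY_i(\tau)$.
- *Lévy.* The partial sums $S_0=0,S_1,\dots,S_n$ of independent symmetric variables satisfy $\mathbb E\max_jS_j\le\mathbb E|S_n|$.
- *Poincaré.* A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$.

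## III. Problem statement

Consider the system

$$\mathbf x(t+1)=A\mathbf x(t)+\eta(t),\qquad\eta(t)=\sigma\xi(t),\qquad\mathbf x(0)=0\in\mathbb R^n,\tag{4}$$

where $\sigma>0$ and the $\xi(t)$ are independent copies of $\xi$. The state should remain in a set $\mathcal S$ up to a horizon $T\ge1$.

**Assumption 1.**

- The spectral radius of $A$ is one.
- The vector $\xi$ has zero mean, a finite second moment, and a density that is bounded below by a positive constant on some ball.
- The set $\mathcal S$ is bounded, Borel, and contains a neighbourhood of the origin.

Among the complex Jordan blocks of $A$ with an eigenvalue of modulus one, let $d$ be the largest size, and let $k$ be the number of blocks of that size. The real Jordan form gives coordinates $x=(z,y_1,\dots,y_d)$ in which $A$ acts as

$$z\mapsto A_sz,\qquad y_i\mapsto Q_iy_i+N_iy_{i+1}\ \ (i<d),\qquad y_d\mapsto Q_dy_d.\tag{5}$$

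Here $\|A_s\|<1$ and each $Q_i$ is orthogonal. The vector $y_i$ collects the $i$-th coordinates of the blocks on the unit circle, so $y_d\in\mathbb R^k$. A linear change of coordinates preserves Assumption 1 and all the counts below, so we work in the coordinates (5).

The quantity $\mathbb E|\mathbf x(T)|^2$ has order $\sigma^2T^{2d-1}$. We study the horizons for which it is at most a constant. For Gaussian noise, the probability of safety tends to zero as it grows.

## IV. Stochastic barrier functions

**Definition 1.** A Borel function $B:\mathbb R^n\to\mathbb R_{\ge0}$ is an SBF with constants $\gamma,c\ge0$ if $B(0)\le\gamma$, $B\ge1$ outside $\mathcal S$, and

$$\mathbb E\,B(Ax+\eta)\le B(x)+c\quad\text{for all }x\in\mathcal S.\tag{6}$$

It is a *$\delta$-certificate* if $\gamma+cT\le\delta$.

A $\delta$-certificate proves that the probability of safety is at least $1-\delta$ [3]. The barrier program (BP) of [1] minimises $\gamma+cT$ under these constraints.

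**Definition 2.** A function $B$ is *PWA with $\ell$ pieces* if there are closed polyhedra $P_1,\dots,P_\ell$ and affine functions $a_1,\dots,a_\ell$ with two properties. The polyhedra cover $\mathbb R^n$ and have non-empty, pairwise disjoint interiors. At each $x$, we have $B(x)=a_i(x)$ for some $i$ with $x\in P_i$. A *vertex* of $B$ is a vertex of some $P_i$.

This includes the template of [1]. Neither continuity nor convexity is required, and the partition may depend on $\sigma$, $T$ and the noise law.

## V. The size of piece-wise affine certificates

### A. Dependence on the noise level and the horizon

Fix $\delta\in(0,1)$. Constants denoted by $C$ depend only on $A$, $\mathcal S$, $\delta$ and the law of $\xi$, and may change between occurrences.

**Theorem 1.** *Let Assumption 1 hold, let $\sigma^2T^{2d-1}\le1$, and let $B$ be a PWA $\delta$-certificate with $\ell$ pieces.*

*(a) $B$ has at least $(\sigma T^d)^k/C$ vertices. If each piece is an intersection of at most $m$ half-spaces, then $\ell\ge(\sigma T^d)^k/(Cm^n)$.*

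*(b) If $d=1$, then $\ell\ge(\sigma T)^k/C$, with no restriction on the number of half-spaces.*

**Theorem 2.** *Let Assumption 1 hold, and let every eigenvalue of $A$ of modulus one be a root of unity. There are constants $\varepsilon_0\in(0,1]$ and $m_0$, independent of $\sigma$ and $T$, with the following property. Whenever $\sigma^2T^{2d-1}\le\varepsilon_0$, there is a continuous PWA $\delta$-certificate with at most $C(1+\sigma T^d)^k$ pieces, each an intersection of at most $m_0$ half-spaces.*

Since $\ell\ge1$, the two theorems combine as follows.

**Corollary 1.** *Under the hypotheses of Theorem 2, fix $m\ge m_0$. Among PWA $\delta$-certificates with at most $m$ half-spaces per piece, the least number of pieces is*

$$\Theta\big((1+\sigma T^d)^k\big),$$

*uniformly over $\sigma^2T^{2d-1}\le\varepsilon_0$. If $d=1$, the same holds among all PWA $\delta$-certificates.*

**Remark 1.** Theorem 1 concerns the exact constraint (6). It therefore applies to every inner approximation of (BP), and to every sampling scheme whenever its output is a valid PWA SBF. It also holds for any initial set containing the origin, since a larger initial set only adds constraints.

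### B. Dependence on the dimension

For the random walk benchmark of [1], taken in $\mathbb R^n$, the constants can be made absolute.

**Theorem 3.** *Let $A=I$, let $\xi$ be standard Gaussian, let $\mathcal S=R\mathbb B$, and suppose that $n\sigma^2T\le R^2/8$. Put $X=\sigma T/R$. There is an absolute constant $\kappa>0$ such that:*

*(a) some convex PWA $\frac12$-certificate has at most $\max(10,560X)^n$ pieces;*

*(b) every convex PWA $\frac12$-certificate has at least $(\kappa X)^n$ pieces;*

*(c) every PWA $\frac12$-certificate has at least $(\kappa X/\sqrt n)^n$ pieces;*

*(d) every PWA $\frac12$-certificate has at least $(\kappa\sqrt n\,X)^n$ vertices.*

**Remark 2.** Suppose that no piece has more than $2^n$ vertices, as is the case for boxes and simplices. Then (d) forces at least $(\kappa\sqrt nX/2)^n$ pieces. For $X\ge1$, this exceeds the count in (a) by a factor of at least $(\kappa\sqrt n/1120)^n$. Throughout the range of Theorem 3, the single quadratic $|x|^2/R^2$ is a $\frac18$-certificate, so these costs come from the PWA template.

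## VI. Examples

Table I evaluates Corollary 1. For the double integrator, no bound on facets is needed. Euler's formula shows that a partition of the plane into $\ell$ convex pieces has at most $2\ell$ vertices, so Theorem 1(a) bounds $\ell$ directly.

**Table I.** Order of the least number of pieces, for fixed dimension.

| System | $d$ | $k$ | Horizons covered | Pieces | Partitions covered |
|---|---|---|---|---|---|
| Random walk in $\mathbb R^n$ | 1 | $n$ | $T\lesssim\sigma^{-2}$ | $(1+\sigma T)^n$ | all |
| One integrator and stable modes | 1 | 1 | $T\lesssim\sigma^{-2}$ | $1+\sigma T$ | all |
| Double integrator | 2 | 1 | $T\lesssim\sigma^{-2/3}$ | $1+\sigma T^2$ | all |
| Point mass in space ($n=6$) | 2 | 3 | $T\lesssim\sigma^{-2/3}$ | $(1+\sigma T^2)^3$ | bounded facets |

In each case, a template of sufficiently large but fixed size reaches horizons of order $\sigma^{-1/d}$ and no longer, although the system remains safe for horizons of order $\sigma^{-2/(2d-1)}$.

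For the random walk, approximating the quadratic barrier to accuracy $1/T$ on a grid uses order $T^{n/2}$ pieces. When $\sigma T\ge1$, the optimal count is of order $(\sigma^2T)^{n/2}$ times this, and so is much smaller when $\sigma^2T\ll1$.

## VII. Conclusions

For the systems and partitions of Corollary 1, the longest Jordan blocks on the unit circle determine the order of the size of a PWA certificate. A better inner approximation or more data cannot reduce this order. The shape of the pieces matters in high dimension, where Theorem 3 gives a superexponential saving over boxes and simplices.

Three questions remain open. We do not know whether the restriction on facets can be removed when $d\ge2$ and $n\ge3$. We have no matching construction for irrational rotations. For non-convex barriers, a factor of order $\sqrt n$ separates the bases in Theorem 3(a) and (c).

## VIII. Technical proofs

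### A. Contact points

We first extend (6) to all of $\mathbb R^n$.

**Lemma 1.** *Let $B$ be a PWA SBF with $\ell$ pieces, let $0<L\le1$, and define*

$$b_L(x)=\min\Big\{L,\ \min_{i:\,x\in P_i}a_i(x)\Big\}.$$

*Then $b_L$ is non-negative, lower semicontinuous, and PWA with at most $2\ell$ pieces. Moreover $b_L(0)\le\gamma$, $b_L=L$ outside $\overline{\mathcal S}$, and $\mathbb E\,b_L(Ax+\eta)\le b_L(x)+c$ for all $x\in\mathbb R^n$.*

*Proof.* Lower semicontinuity holds because the $P_i$ are closed. Cutting each $P_i$ along $\{a_i=L\}$ gives the new pieces. We have $b_L\le B$ everywhere and $b_L=\min(B,L)$ on the interiors of the pieces. Every value $b_L(x)$ is a limit of values at such interior points tending to $x$. This gives non-negativity and the stated values.

At an interior point with $B(x)\ge L$, the last inequality is trivial. At an interior point with $B(x)<L$, we have $x\in\mathcal S$, and it follows from (6). Its left side is continuous in $x$, since $b_L$ is bounded and $\eta$ has a density. It therefore extends to all $x$. ∎

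The next lemma finds many planes that lie below the barrier and are close to it on average over one noise step.

**Lemma 2.** *Let $\pi:\mathbb R^n\to\mathbb R^k$ be linear, with $\pi A=Q\pi$ for an orthogonal $Q$, and $\operatorname{Cov}(\pi\eta)\preceq s^2I$. Let $b\ge0$ be lower semicontinuous, let $w\ge0$ be a function, and let $\theta,R>0$. Suppose that $b(0)\le L-\theta$, that $\{b<L\}$ is a bounded subset of $\{|\pi x|\le R\}$, and that*

$$\mathbb E\,b(Ax+\eta)\le b(x)+c-w(x)\quad\text{for all }x.$$

*Put $\lambda=\theta/(4R)$ and $\bar c=c+\lambda^2s^2/\theta$. For $p\in\lambda\mathbb B$, define*

$$\mu(p)=\min_{|\pi x|\le R}\big(b(x)-p\cdot\pi x\big),\qquad g_p(x)=b(x)-p\cdot\pi x-\mu(p),$$

*and let $x_p$ be any minimiser for $\mu(Q^\top p)$. Then:*

*(i) $g_p\ge0$ on $\{|\pi x|\le4R\}$.*

*(ii) There is a compact set $G\subset\lambda\mathbb B$ with $\operatorname{vol}G\ge\lambda^k/2$ such that*

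$$\mathbb E|g_p(Ax_p+\eta)|+w(x_p)\le2\bar c\quad\text{for all }p\in G.$$

*(iii) If $b=b_L$, then each minimum is attained at a vertex of $B$.*

*Proof.* Testing $x=0$ gives $\mu(p)\le L-\theta$. Only points with $b(x)\le L-3\theta/4$ can do as well. These form a compact set, so the minimum is attained. The function $\mu$ is $R$-Lipschitz.

By definition, $g_p\ge0$ when $|\pi x|\le R$. Elsewhere $b\ge L$, so $g_p(x)\ge\theta-p\cdot\pi x$. This proves (i).

Since $|p\cdot\pi Ax_p|\le\theta/4$, the negative part of $g_p(Ax_p+\eta)$ is at most $(p\cdot\pi\eta-3\theta/4)_+$. Its mean is thus at most $\lambda^2s^2/(3\theta)$. The hypothesis on $b$ and $\mathbb E\eta=0$ give

$$\mathbb E\,g_p(Ax_p+\eta)\le\mu(Q^\top p)-\mu(p)+c-w(x_p).$$

Adding twice the mean of the negative part,

$$\mathbb E|g_p(Ax_p+\eta)|+w(x_p)\le\mu(Q^\top p)-\mu(p)+\bar c.$$

The right side is continuous and non-negative. Its average over $\lambda\mathbb B$ is $\bar c$, because $Q$ is orthogonal. Markov's inequality gives (ii).

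For (iii), take a minimiser $x$ for $\mu(p)$, and a piece $P_i\ni x$ with $a_i(x)=b_L(x)<L$. The polyhedron $P_i\cap\{a_i\le L\}$ lies in the closure of $\{b_L<L\}$. It is therefore a polytope inside $\{|\pi x|\le R\}$. The function $a_i-p\cdot\pi$ attains its minimum over this polytope at a vertex $v$. Since $b_L(v)\le a_i(v)$, this vertex is also a minimiser for $\mu(p)$. Finally $a_i(v)\le\mu(p)+\theta/4<L$, so $v$ is a vertex of $P_i$ itself. ∎

### B. Proof of Theorem 1(a)

Put $\theta=(1-\delta)/2$ and $L=\gamma+\theta$. We claim that

$$b_L(x)<L\quad\Longrightarrow\quad|y_d|\le R:=CT^{1-d}.\tag{7}$$

Start the dynamics at such a point $x$. Lemma 1, applied to $b_1$, gives $\mathbb E\,b_1(\mathbf x(t))\le L+cT\le1-\theta$ for $t\le T$. Hence $\mathbf x(t)\in\overline{\mathcal S}$ with probability at least $\theta$. Also

$$\mathbb E|\mathbf x(t)-A^tx|^2\le C\sigma^2T^{2d-1}\le C.$$

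By Markov's inequality, $|\mathbf x(t)-A^tx|\le C$ with probability at least $1-\theta/2$. The two events intersect, so $|A^tx|\le C$ for $0\le t\le T$.

If $T<d$, the case $t=0$ already gives (7). Otherwise, take a block of size $d$ with eigenvalue $\omega$ of modulus one, and let $v_1,\dots,v_d$ be the complex coordinates of $x$ in it. The first coordinate of $A^tx$ in this block is $\omega^t$ times the polynomial

$$\sum_{i=1}^d\binom t{i-1}\omega^{1-i}v_i.$$

The $(d-1)$-th finite difference of this polynomial, with step $q=\lfloor T/d\rfloor$, equals $q^{d-1}\omega^{1-d}v_d$. Its modulus is at most $2^{d-1}C$. This proves (7).

Apply Lemma 2 with $b=b_L$, $w=0$, $\pi x=y_d$ and $s^2=C\sigma^2$. Then $\lambda$ is a constant multiple of $T^{d-1}$, and

$$\bar c\le1/T+C\sigma^2T^{2d-2}\le C/T.$$

Choose each $x_p$ to be a vertex. Suppose that $p,p'\in G$ share the same vertex. Subtracting $g_p$ from $g_{p'}$ gives a constant $v_0$ with

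$$\mathbb E\,|(p-p')\cdot\pi\eta+v_0|\le4\bar c.$$

A centred variable $Y$ satisfies $|v_0|\le\mathbb E|Y+v_0|$, and hence $\mathbb E|Y|\le2\,\mathbb E|Y+v_0|$. Since $\xi$ has a density, $\mathbb E|u\cdot\pi\xi|$ has a positive minimum over unit vectors $u$. Therefore $|p-p'|\le C/(\sigma T)$.

If $B$ has $V$ vertices, then $G$ is covered by $V$ balls of this radius. Thus $V\,(C/(\sigma T))^k\ge\lambda^k/2$, which gives $V\ge(\sigma T^d)^k/C$. An intersection of $m$ half-spaces has at most $m^n$ vertices, which gives the second claim. ∎

### C. From vertices to pieces

One piece can have many vertices, and a thin piece can be close to planes of very different slopes. The next lemma shows that a piece still accounts for only a bounded volume of slopes, once each slope is weighted by the volume of the region where the piece is close to the plane.

**Lemma 3.** *For every convex body $P\subset\mathbb R^k$ there is a Borel function $W\ge0$, with $\int W\,d\operatorname{vol}\le70^k$, that has the following property. Let $a,\bar a$ be affine, with $0\le a\le\bar a$ on $P$ and $|\nabla\bar a|\le1$. Let $K\subset P$ be a convex body of diameter at most $2$ on which $\bar a\le1$. Then $\operatorname{vol}K\le W(\nabla a)$.*

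*Proof.* For $r\in\mathbb R^k$, define

$$f_r(y)=1+r\cdot y-\min_{y'\in P}r\cdot y',$$

$$M(r)=\{\nabla a':a'\text{ affine},\ |a'|\le f_r\text{ on }P\},\qquad E(r)=r+\tfrac16\big(M(r)\cap\mathbb B\big).$$

The set $M(r)$ is an origin-symmetric convex body containing $(\operatorname{diam}P)^{-1}\mathbb B$.

*Step 1: comparison.* Let $r'\in E(r)$. Write $r'=r+\nabla a'$ with $|a'|\le f_r/6$ on $P$. The function $f_r+a'$ has gradient $r'$, and its minimum over $P$ lies in $[5/6,7/6]$. It therefore differs from $f_{r'}$ by at most $1/6$, so $|f_{r'}-f_r|\le f_r/3$ on $P$. Consequently

$$E(r)\cap E(\tilde r)\ne\emptyset\quad\Longrightarrow\quad\tfrac12f_{\tilde r}\le f_r\le2f_{\tilde r}\ \text{ on }P.\tag{8}$$

*Step 2: packing.* Choose a maximal family of pairwise disjoint sets $E(r_j)$ with $r_j\in\mathbb B$. They lie in $\frac76\mathbb B$ and their volumes are bounded below, so the family is finite. With $M_j=M(r_j)$, comparing volumes gives $\sum_j\operatorname{vol}(M_j\cap\mathbb B)\le7^k$. Define

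$$W=5^k\sum_j\frac{\operatorname{vol}(M_j\cap\mathbb B)}{\operatorname{vol}M_j}\,\mathbf 1_{2M_j}.$$

Its integral is at most $5^k2^k7^k=70^k$.

*Step 3: the bound on $K$.* Let $r=\nabla\bar a$. Since $0\le\min_P\bar a\le1$, we have $\bar a\le f_r\le\bar a+1$. By maximality, $E(r)$ meets some $E(r_j)$. By (8), $|a|\le2f_{r_j}$ on $P$, so $\nabla a\in2M_j$. Again by (8), $f_{r_j}\le4$ on $K$.

Thus, for $y,y'\in K$, we have $v\cdot(y-y')\le8$ if $v\in M_j$, and $v\cdot(y-y')\le2$ if $v\in\mathbb B$. So $M_j+\mathbb B\subset10(K-K)^\circ$. Inequalities (1) and (2) now give

$$\operatorname{vol}K\le\frac{5^k}{\operatorname{vol}(M_j+\mathbb B)}\le5^k\,\frac{\operatorname{vol}(M_j\cap\mathbb B)}{\operatorname{vol}M_j}\le W(\nabla a).\qquad∎$$

Now let $\psi\ge0$ be a Lipschitz function on $\mathbb R^k$ that vanishes outside $\rho\mathbb B$, with $\int\psi\ge1/2$ and $\psi\le\Gamma/\operatorname{Leb}(\rho\mathbb B)$. Put

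$$\Psi=\max\{\psi,\ \rho|\nabla\psi|/(6k)\}.$$

Let $D$ be a closed ball. Let $b$ be affine on each of $\ell$ disjoint open convex subsets of $D$ that cover it up to a null set. Call a slope $p$ *$\varepsilon$-tight* if there are $v\in\mathbb R$ and $y_0$, with $y_0+\rho\mathbb B\subset D$, such that

$$g(y):=b(y)-p\cdot y-v\ge0\ \text{ on }D,\qquad\int_Dg(y)\,\Psi(y-y_0)\,dy\le\varepsilon.$$

**Proposition 1.** *For $\varepsilon>0$, the $\varepsilon$-tight slopes lie in a Borel set whose $\operatorname{vol}$ is at most $4\Gamma\ell\,(3920\,k\varepsilon/\rho)^k$.*

*Proof.* Let $P_i$ be the closures of the convex sets, and $u_i$ the gradients of $b$ on them. Let $W_i$ be the function that Lemma 3 assigns to $P_i/\rho$. Put $\alpha=56k\varepsilon$.

Fix an $\varepsilon$-tight $p$. Below, $\psi$, $\nabla\psi$ and $\Psi$ are evaluated at $y-y_0$. Let $w_i=\int_{P_i}\psi$ and $e_i=\int_{P_i}g\Psi$. Call $i$ *good* if $w_i>0$ and $e_i\le4\varepsilon w_i$. Since $\sum w_i\ge1/2$ and $\sum e_i\le\varepsilon$, the good indices have total weight at least $1/4$.

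Fix a good $i$, and let $a$ be the affine function that equals $g$ inside $P_i$. For $y'\in P_i$, the Lipschitz vector field $y\mapsto a(y)\psi\,(y'-y)$ has non-positive outward flux through $\partial P_i$, because $P_i$ is convex and $a\ge0$ on it. Its divergence is

$$\big(a(y')-(k+1)a(y)\big)\psi+a(y)\,(y'-y)\cdot\nabla\psi.$$

The divergence theorem therefore gives, for $y'\in P_i$,

$$a(y')\le\bar a(y'):=\frac1{w_i}\int_{P_i}a(y)\big[(k+1)\psi+(y-y')\cdot\nabla\psi\big]\,dy.$$

The function $\bar a$ is affine, with $|\nabla\bar a|\le6ke_i/(\rho w_i)\le\alpha/\rho$. On $y_0+\rho\mathbb B$ it is at most $(k+1+12k)e_i/w_i\le\alpha$.

Divide lengths by $\rho$ and function values by $\alpha$, and apply Lemma 3 to $K=\big(P_i\cap(y_0+\rho\mathbb B)\big)/\rho$. This gives

$$w_i\le\Gamma\operatorname{vol}K\le\Gamma\,W_i\big(\rho(u_i-p)/\alpha\big).$$

Every $\varepsilon$-tight $p$ thus satisfies $\Gamma\sum_iW_i(\rho(u_i-p)/\alpha)\ge1/4$. The integral of the left side with respect to $\operatorname{vol}$ is at most $\Gamma\ell(70\alpha/\rho)^k$. Markov's inequality completes the proof. ∎

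### D. Proof of Theorem 1(b)

Write $x=(z,y)$ with $y=y_1\in\mathbb R^k$. Since $\sigma T\le1/\sigma$, the claim is trivial unless $\sigma$ is below a constant of our choice. Take $L$, $\theta$ and $R$ from Section VIII-B, where $R$ is now a constant.

We apply Proposition 1 on slices with $z$ fixed. To bring the contact points near a common slice, we add a penalty and set

$$b(x)=b_L(x)+\frac{|z|^2}{\sigma^2T},\qquad w(x)=\big(1-\|A_s\|^2\big)\frac{|z|^2}{\sigma^2T}.$$

These satisfy the hypotheses of Lemma 2 with $c$ replaced by $C/T$. Here $\lambda$ is a constant and $\bar c\le C/T$. For $p\in G$, write $x_p=(z_p,y_p)$. Lemma 2(ii) gives

$$|z_p|\le C\sigma,\qquad\mathbb E|g_p(Ax_p+\eta)|\le C/T.\tag{9}$$

The density of $\xi$ is bounded below on a product of two balls of some radius $r$, with centres $\xi_z$ and $\xi_y$. Put $\rho=r\sigma$, and let $\psi$ be the multiple of $(\rho-|y|)_+$ with integral one. Then $\Gamma\le C$ and $\Psi\le C\sigma^{-k}\mathbf 1_{\rho\mathbb B}$.

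Let $y_0=Q_1y_p+\sigma\xi_y$ and $Z_p=A_sz_p+\sigma\xi_z+\rho\mathbb B$. For small $\sigma$ we have $|y_0|<2R$ and $\rho\le R$. By (9), all the balls $Z_p$ lie in one ball $Z$ of radius $C\sigma$, and

$$\sigma^{-(n-k)}\int_{Z_p}\int g_p(z,y)\,\Psi(y-y_0)\,dy\,dz\le C/T.$$

So there is a constant $C_1$ such that the inner integral is below $C_1/T$ on at least half of $Z_p$.

Let $\mathcal E$ be the set of pairs $(p,z)\in G\times Z$ for which the inner integral is below $C_1/T$ for some $|y_0|<2R$. It is Borel, because continuity in $y_0$ lets us restrict to rational $y_0$. We have shown that $\mathcal E$ occupies at least a fraction $1/C$ of $G\times Z$.

For almost every $z$, the function $b(z,\cdot)$ meets the hypotheses of Proposition 1 on $D=4R\mathbb B$, with at most $2\ell$ convex sets. By Lemma 2(i), every $p$ with $(p,z)\in\mathcal E$ is $(C_1/T)$-tight for it. Fubini's theorem now gives

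$$\lambda^k/C\le C\ell\,(\sigma T)^{-k},$$

which is the claim. If $n=k$, the variable $z$ and the integration over it are absent. ∎

### E. Proof of Theorem 2

For an integer $J\ge1$, let

$$\phi(s)=\max_{j\in\mathbb Z,\ |j|\le J}\big(2sj/J-(j/J)^2\big).$$

Then $\phi\ge0$, $\phi(0)=0$, and $\phi(s)\ge1$ for $|s|\ge1$. Also $\phi(s)\le s^2-\operatorname{dist}(s,J^{-1}\mathbb Z)^2$, with equality for $|s|\le1$. The squared distance is $(1/J)$-Lipschitz. So, for $|s|\le1$ and a centred variable $Y$,

$$\mathbb E\,\phi(s+Y)-\phi(s)\le\mathbb EY^2+\mathbb E|Y|/J.\tag{10}$$

Choose $q$ with $Q_i^q=I$ for all $i$. The polyhedral norm $\|y\|_i=\max_{0\le j<q}|Q_i^jy|_\infty$ is invariant under $Q_i$. Choose a polyhedral norm $\|\cdot\|_0$ close enough to the Euclidean norm that $\|A_sz\|_0\le a\|z\|_0$ for some $a<1$.

For a constant $K\ge1$, put $u_i=K^iT^{i-1}y_i$ and

$$\tilde B(x)=\big(K\|z\|_0-1\big)_++\sum_{i<d}\|u_i\|_i+\sum_{j=0}^{q-1}\sum_{l=1}^k\phi\big((Q_d^ju_d)_l\big).$$

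Let $B=\min(\tilde B,1)$, so that $B(0)=0$. Until $K$ is fixed below, $C$ does not depend on $K$ or $J$.

If $\tilde B(x)<1$, then $\|z\|_0<2/K$ and $\|u_i\|_i<1$ for all $i\le d$. Hence $|x|\le C/K$. For large $K$, it follows that $B=1$ outside $\mathcal S$.

Condition (6) is trivial where $\tilde B\ge1$. At the other points, we bound the expected increase of each term of $\tilde B$.

- The first term increases by at most $\big(K\|\eta_z\|_0-(1-a)\big)_+$, where $\eta_z$ is the $z$-component of the noise. The mean of this is at most $CK^2\sigma^2$.
- For $i<d$, the next value of $u_i$ is $Q_iu_i+N_iu_{i+1}/(KT)$ plus noise of scale $K^i\sigma T^{i-1}$. So $\|u_i\|_i$ increases in mean by at most $C/(KT)+CK^i\sigma T^{i-1}$.
- The last term is invariant under $Q_d$. By (10), it increases in mean by at most $CK^{2d}\sigma^2T^{2d-2}+CK^d\sigma T^{d-1}/J$.

Let $c$ be the sum of these bounds. Since $\sigma^2T^{2d-1}\le\varepsilon_0\le1$,

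$$cT\le C\big(K^{-1}+K^{2d}\sqrt{\varepsilon_0}+K^d\sigma T^d/J\big).$$

Choose $K$ large, then $\varepsilon_0$ small, and then $J=\lceil C_2\sigma T^d\rceil$ with $C_2$ large. This gives $cT\le\delta$.

The last term of $\tilde B$ is affine on each cell of an arrangement of at most $2Jqk$ hyperplanes in $\mathbb R^k$, which have at most $qk$ normal directions. There are at most $CJ^k$ cells, each with at most $2qk$ facets. The other terms depend on other coordinates and have a bounded number of pieces and facets. Take the product partition and cut each cell along $\{\tilde B=1\}$. This gives at most $C(1+\sigma T^d)^k$ pieces, each with a bounded number of facets. ∎

### F. Proof of Theorem 3(a)

*Construction.* Let $0<H\le R$ and $h=H/\sqrt n$. Let $\mathbf e=(1,\dots,1)/\sqrt n$, and let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$. Consider the lattice

$$\Lambda=\Pi(h\mathbb Z^n)+H\mathbb Z\,\mathbf e,$$

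whose Voronoi cells are prisms over permutohedra.

Let $e_1,\dots,e_n$ be the standard basis. The vectors $H\mathbf e,he_2,\dots,he_n$ form a basis of $h\mathbb Z^n$. Projecting the last $n-1$ of them gives a basis of $\Lambda$ with the same determinant. So $\Lambda$ has covolume $h^n$.

With $F(x,\tau)=\sum_i\operatorname{dist}(x_i-\tau,h\mathbb Z)^2$, we have

$$\operatorname{dist}(x,\Lambda)^2=\min_{\tau\in\mathbb R}F(x,\tau)+\operatorname{dist}(\mathbf e\cdot x,H\mathbb Z)^2\le H^2/2.\tag{11}$$

Define the convex PWA function

$$B(x)=\frac2{R^2}\max\big\{2u\cdot x-|u|^2:\ u\in\Lambda,\ |u|\le R+H/\sqrt2\big\}.$$

It satisfies $B(x)\le\frac2{R^2}\big(|x|^2-\operatorname{dist}(x,\Lambda)^2\big)$, with equality on $\mathcal S$. Also $B\ge0$ and $B(0)=0$. By (11), $B\ge1$ on $\partial\mathcal S$, and by convexity the same holds outside $\mathcal S$.

The Voronoi cells in $\Lambda$ of the points used lie in $(R+\sqrt2H)\mathbb B$. Hence the number of pieces is at most

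$$\big(\sqrt{2\pi e}\,(R+\sqrt2H)/H\big)^n\le(10R/H)^n.$$

*Expected increase.* We claim that, for every $x$,

$$\operatorname{dist}(x,\Lambda)^2-\mathbb E\operatorname{dist}(x+\eta,\Lambda)^2\le7H\sigma.\tag{12}$$

The second term in (11) is $H$-Lipschitz in $\mathbf e\cdot x$, so it contributes at most $H\sigma$. For the first term, the coordinates of $\eta$ have the same law. So, for each $\tau$,

$$\mathbb E\,F(x+\eta,\tau)=\mathbb E\,F(x,\tau-\eta_1)\ge\min_{\tau'}F(x,\tau').$$

The first term therefore contributes at most

$$\Delta:=\mathbb E\sup_{0\le\tau<h}\big(\mathbb EF(x+\eta,\tau)-F(x+\eta,\tau)\big).$$

Let $\langle v\rangle\in[-h/2,h/2)$ be the residue of $v$ modulo $h$. The change in the $i$-th summand of $F$ is

$$Y_i(\tau)=2\eta_i\int_0^1\langle x_i+s\eta_i-\tau\rangle\,ds.$$

Symmetrisation gives

$$\Delta\le4\int_0^1\mathbb E\sup_{0\le\tau<h}\sum_i\epsilon_i\eta_i\langle x_i+s\eta_i-\tau\rangle\,ds.$$

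Fix $\eta$ and $s$, and put $v_i=x_i+s\eta_i$. For $0\le\tau<h$,

$$\langle v_i-\tau\rangle=\langle v_i\rangle-\tau+h\,\mathbf 1\{\tau>\langle v_i\rangle+h/2\}.$$

Multiply by $\epsilon_i\eta_i$, sum over $i$, and treat the three resulting sums separately. The first has mean zero over the signs. The supremum of the second has mean at most $h|\eta|/2$. The third is $h$ times a partial sum of the $\epsilon_i\eta_i$, taken in an order that does not depend on the signs. By Lévy's inequality, its supremum has mean at most $h|\eta|$.

Thus $\Delta\le6h\,\mathbb E|\eta|\le6H\sigma$, which proves (12). It follows that $B$ satisfies (6) with

$$c=(2n\sigma^2+14H\sigma)/R^2.$$

Take $H=R\min\{1,1/(56X)\}$. Then $cT\le1/2$, and $B$ has at most $\max(10,560X)^n$ pieces. ∎

### G. Proof of Theorem 3(b)–(d)

Apply Lemma 2 with $b=b_1$, $L=1$, $\theta=1/2$, $w=0$ and $\pi=Q=I$. Then $\lambda=1/(8R)$, $c\le1/(2T)$, and $\bar c=c+2\lambda^2\sigma^2\le1/T$.

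*(b)* Let $B$ be convex. Since $B\ge b_1$, with equality at $x_p$, Lemma 2(i) shows that $x_p$ is a local minimiser of $B(x)-p\cdot x$. By convexity it is a global one. Let $u_i$ be the gradient on a piece that contains $x_p$. Both $p$ and $u_i$ are subgradients at $x_p$, so

$$B(x_p+\eta)-B(x_p)-p\cdot\eta\ge\big((u_i-p)\cdot\eta\big)_+.$$

Taking expectations gives $|u_i-p|\le\sqrt{2\pi}\,c/\sigma$. So $\ell$ balls of this radius cover $\lambda\mathbb B$, and comparing volumes proves (b).

*(c)* Let $\varphi(|y|)$ be the density of $\eta$. Put $\rho^2=2(n+2)\sigma^2$, so that $n\sigma^2\le\rho^2\le6n\sigma^2\le R^2$. Take $\psi(y)=(\varphi(|y|)-\varphi(\rho))_+$. By Markov's inequality,

$$\int\psi=\int_0^\rho\operatorname{Leb}(r\mathbb B)\,(-\varphi'(r))\,dr=\mathbb P\{\chi^2_{n+2}\le2(n+2)\}\ge\tfrac12.$$

Also $\rho|\nabla\psi|\le\rho^2\varphi/\sigma^2\le6n\varphi$, so $\Psi\le\varphi$. Finally $\varphi(0)\operatorname{Leb}(\rho\mathbb B)\le(6e)^{n/2}\le5^n$, so we may take $\Gamma=5^n$.

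By Lemma 2, every $p\in G$ is $(2/T)$-tight for $b_1$ on $D=4R\mathbb B$, with $y_0=x_p$. Proposition 1 gives

$$\tfrac12(8R)^{-n}\le8\ell\,5^n\big(7840\sqrt n/(\sigma T)\big)^n,$$

which proves (c).

*(d)* By Lemma 2(iii), the number $V$ of vertices is at least one. If $T\le8$, then $\sqrt nX\le\sqrt{T/8}\le1$, and the claim holds with $\kappa\le1$. So let $T>8$.

For a vertex $v$, let $K_v$ be the compact convex set of slopes $p\in\lambda\mathbb B$ for which $v$ is a minimiser. These sets cover $\lambda\mathbb B$, so some $v$ has $\operatorname{vol}K_v\ge\lambda^n/V$. Fix this $v$, and put $Y=\max_{p\in K_v}p\cdot\eta$.

If $v+\eta\in\mathcal S$, then $b_1(v+\eta)-b_1(v)\ge Y$. Otherwise this difference is at least $3/8$, because $b_1(v)\le5/8$. Hence $c\ge\mathbb E\min(3/8,Y)$.

Write $Y=M+Z$ with $M=\mathbb EY$. Since $(Z-1/4)_+\le Z^2$, we have

$$\min(3/8,Y)\ge\min(M,1/8)+Z-Z^2.$$

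The Poincaré inequality gives $\mathbb EZ^2\le\lambda^2\sigma^2$. Therefore $\min(M,1/8)\le c+\lambda^2\sigma^2\le1/T$, and $T>8$ forces $M\le1/T$. On the other hand, (3) gives $M\ge\sigma\lambda\sqrt{n/2}\,V^{-1/n}$. Thus $V^{1/n}\ge\sqrt n\,X/(8\sqrt2)$. ∎
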